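\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The Exact Convergence Exponent of Over-the-Air Federated Learning in Rayleigh Block Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When federated learning (FL) shares an uplink with data traffic, its convergence speed decides how much spectrum it takes. Lin, Liu, and Zhang bounded the expected optimality gap of over-the-air FL after $T$ rounds by an expression of order $1/T$, whose channel coefficient is infinite under Rayleigh fading. We replace this bound by an order-optimal sampling term, which does not involve the channel, plus a term $e^{-\alpha T}$. For strongly convex losses with a Lipschitz Hessian, we then determine the best $\alpha$ over all training, coding, and feedback strategies in two regimes. In particular, if the channel is redrawn in each round, the signal-to-noise ratio $s$ is at least $27$ dB, and the model has at least $54$ parameters, the optimal exponent is exactly $-\ln\E[(1+s|h|^2)^{-2}]$. It does not depend on the number of devices, the condition number, or the data heterogeneity. The analogous formula is exact at every $s$ when $K$ devices see a coherence time of at least $K/2$ rounds. The scheme serves the weakest device at its single-user capacity underneath a lattice-coded sum of the others, and it allocates fading blocks online.
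\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains one model from data held by many wireless devices. Over-the-air computation lets these devices transmit together, so that the channel itself adds their updates. Training is iterative, however, and each resource block (RB) that it occupies is lost to ordinary information transfer (IT). A network that offers both services therefore needs to know how few RBs suffice for a given training accuracy.

Lin, Liu, and Zhang \cite{cflit} approached this question through a convergence theorem for $K$ devices that run $\tau$ local gradient steps per round and invert their channels. For $\mu$-strongly convex and $L$-smooth losses, their Theorem III.1 gives
\begin{equation}\label{old}
\E[F(\hat\w_T)-F^*]\le\frac{24}{\mu T}\left(\frac{2\tau^2+1}{3\tau}G^2+\frac{4L\Gamma_{\rm het}}{\tau}+\frac{G^2}{s}\,\E\Big[\max_k\frac{\rho_k^2}{|h_k|^2}\Big]\right)+O(T^{-2}).
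\end{equation}
Here $G$ bounds the stochastic gradients, $\Gamma_{\rm het}$ measures heterogeneity, $\rho_k$ are the device weights, and $s$ is the signal-to-noise ratio (SNR). Under the Rayleigh model of \cite{cflit}, the last expectation is at least $\rho_1^2\int_0^\infty x^{-1}e^{-x}dx=\infty$. Even with a finite constant in its place, \eqref{old} calls for $\Theta(1/\epsilon)$ rounds to reach accuracy $\epsilon$.

Three lines of work bear on this problem. The first analyzes particular analog algorithms. Rates of order $1/T$ under fading appear in \cite{cotaf,cobaaf}, a speedup in $K$ and $\tau$ in \cite{zhu}, and nearly centralized guarantees with a coded side channel in \cite{zhangmou}. The second studies optimization over error-free digital links. Ref.~\cite{dq} finds the optimal contraction factor of quantized gradient descent for one worker in high dimension and leaves the multi-worker case open. Newton-type methods remove the condition number from the local rate \cite{alimisis,islamov}. The third studies the computation of a single sum \cite{cf}. Under Rayleigh fading, the ergodic computation rate comes within $O(\log K)$ of the cut-set bound \cite{jwg} and need not vanish as $K$ grows \cite{jj}. To our knowledge, none of these lines identifies the optimal convergence exponent of FL over a fading multiple-access channel.

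In this paper, we find that exponent for a wide range of parameters. This is possible without knowing the computation capacity, because the \emph{expected} gap is governed by rare fading sequences. In the dominant ones, a single device is weak and all the others are typical, and successive cancellation then meets the cut-set bound with equality. Our contributions are as follows.
\begin{itemize}
\item \emph{A stronger convergence bound:} At every SNR, we obtain a gap of $O(G^2\sum_k\rho_k^2/(\mu\tau T))$ plus a term that decays faster than any power of $T$, uniformly in $\tau$. This term is exponential if the Hessian is Lipschitz.
\item \emph{The exact exponent:} We prove a converse for all schemes and match its exponent in two regimes. One covers every SNR when the coherence time is long. The other covers every $K$ above an SNR threshold that does not depend on $K$.
\item \emph{Online block allocation:} We give a rule that sees only the current fading block, yet attains the exponent that our codes would have if the empirical distribution of the fading were known in advance.
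\end{itemize}
These are asymptotic results on fundamental limits. They concern a coded scheme and not the analog scheme of \cite{cflit}.

Section II describes the model. Section III states the convergence result and optimizes $T$ and $\tau$. Section IV constructs the scheme, and Section V concludes. The longer proofs are in the appendices.

\emph{Notations}: Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B(\w,r)$ is a closed ball, and $\mathbb F_p$ is the field with $p$ elements. We write $\Gamma(\cdot)$ for the gamma function and $Y_x$ for a gamma variable with shape $x$ and unit scale. Thus $Y_1$ has the law of $|h|^2$ for $h\sim\mathcal{CN}(0,1)$.

\section{System Model and Problem Formulation}
\subsection{Channel Model}
An access point (AP) serves $K\ge2$ FL devices. We count only the RBs given to FL, which are selected independently of the FL channels, as in \cite{cflit}. On the $l$-th of them, the AP receives
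\begin{equation}
y_l=\sum_{k=1}^K h_{k,l}x_{k,l}+z_l,
\end{equation}
where the $z_l\sim\mathcal{CN}(0,\sigma^2)$ are independent. The coefficients are constant over \emph{blocks} of $b$ consecutive RBs and are i.i.d. $\mathcal{CN}(0,1)$ across blocks and devices. All nodes know the coefficients of the current block, but not those of later blocks. The downlink is error-free and unrestricted, so it also supplies common randomness. There is no uplink side channel.

Let $\cH$ denote the whole fading sequence. Following \cite{cflit}, we limit the mean power on each RB for each channel realization:
\begin{equation}\label{power}
\E[\,|x_{k,l}|^2\mid\cH\,]\le P_1\quad\text{for all }k,l.
\end{equation}

\subsection{Over-the-Air FL Model}
The goal is to minimize $F=\sum_k\rho_kF_k$ on $\mathbb R^d$, where $\rho_k>0$ and $\sum_k\rho_k=1$. The minimizer is $\w^*$, and $F^*=F(\w^*)$. A starting point with $\|\w_0-\w^*\|\le r_0$ is known. In one \emph{round}, each device $k$ evaluates at most $\tau$ mini-batch gradients of $F_k$, and $d$ RBs are used. A \emph{scheme} is any randomized rule that chooses the evaluation points, the channel inputs, and the AP's output $\hat\w_T$ after $T$ rounds, subject to \eqref{power}. We put
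\begin{equation}
s\triangleq P_1/\sigma^2,\qquad \lambda\triangleq 2b/d,\qquad \nu\triangleq1+2/d.
\end{equation}
The common model with one channel realization per round has $\lambda=2$.

\subsection{Problem Formulation}
Let $e(T,\tau)$ be the infimum over schemes of the worst-case value of $\E[F(\hat\w_T)-F^*]$. The worst case is over all instances that satisfy Assumptions 1--4 below with given constants. We seek
\begin{equation}
T^*(\epsilon)\triangleq\min\{T: e(T,\tau)\le\epsilon\text{ for some }\tau\},
\end{equation}
since $dT^*(\epsilon)$ is the number of RBs that FL takes from IT.

\section{Convergence Analysis and Learning Optimization}
\subsection{Assumptions and Preliminaries}
\textbf{Assumption 1:} \emph{$F$ is $\mu$-strongly convex.}

\textbf{Assumption 2:} \emph{$F$ is $L$-smooth.}

\textbf{Assumption 3:} \emph{Given the past and the evaluation points, the mini-batch gradients are independent and unbiased. On $\mathbb B(\w_0,2r_0)$, each has total variance at most $G^2$.}

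\textbf{Assumption 4:} \emph{There is a matrix $\mathbf H$ such that $\|\nabla F(\w)-\mathbf H(\w-\w^*)\|\le M\|\w-\w^*\|^2$ for all $\w$.}

We write $\kappa\triangleq L/\mu$ and $G_\rho^2\triangleq G^2\sum_k\rho_k^2$.

\begin{remark}
Ref.~\cite{cflit} imposes Assumptions 1 and 2 on every $F_k$ and bounds the second moment of the gradients along the iterates. Assumption 3 holds for any finite datasets with continuous sample gradients, and full batches give $G=0$. Assumption 4 is additional and is used only for the exponential rate. It holds if $F$ has a Lipschitz Hessian, as in the logistic regression task of \cite{cflit}. No bound on heterogeneity is needed.
\end{remark}

For $1\le j\le K$ and $0\le\beta<1$, define
\begin{align}
\cE_j&\triangleq-\ln\E\big[(1+sY_j)^{-\lambda/j}\big],\qquad
\varphi(\beta)\triangleq-\ln\E\big[(sY_1)^{-\beta}\big]=\beta\ln s-\ln\Gamma(1-\beta),\\
\cE_{\rm air}&\triangleq\sup\big\{\varphi(\beta_1)+\varphi(\beta_2):\ \beta_1,\beta_2\in[0,1),\ \nu\beta_1+(1+\nu)\beta_2\le\lambda\big\},\label{eair}\\
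\cE_0&\triangleq\max\Big\{\min_{1\le j\le K}\cE_j,\ \min\{\cE_1,\cE_{\rm air}\}\Big\}.\label{e0}
\end{align}
These are exponents per block. The achievable and converse exponents per round are, respectively,
\begin{equation}\label{alpha}
\alpha_0\triangleq\frac db\,\cE_0,\qquad
\alpha^*\triangleq\frac db\,\cE_1=-\frac db\ln\E\big[(1+s|h|^2)^{-2b/d}\big].
\end{equation}
We always have $0<\alpha_0\le\alpha^*$. The quantity $\alpha^*/2$ is the effective capacity \cite{wunegi} of a single link.

\begin{lemma}\label{lem:exact}
We have $\alpha_0=\alpha^*$ in each of the following cases:
\begin{enumerate}
\item $\lambda\ge K$, for every $s>0$;
\item $\lambda>1+2/d$ and $s\ge s_0$, where $s_0$ depends only on $\lambda$ and $d$;
\item in particular, $b=d\ge54$ and $s\ge500$, for every $K$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:exact}.
\end{IEEEproof}

\subsection{Convergence Result}
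\begin{theorem}\label{main}
(a) Let $0<\alpha<\alpha_0$. There is a $T_0$, depending only on $(\alpha,\mu,L,M,r_0,K,d,b,s)$, such that for all $T\ge T_0$ and all $\tau\ge1$, the scheme of Section IV satisfies
\begin{equation}\label{upper}
\E[F(\hat\w_T)-F^*]\le\frac{3}{1-\alpha/\alpha_0}\cdot\frac{G_\rho^2}{\mu\tau T}+\mu r_0^2e^{-\alpha T}
\end{equation}
under Assumptions 1--4. Under Assumptions 1--3 alone, the same scheme satisfies \eqref{upper} with $e^{-\alpha T}$ replaced by $e^{-\sqrt T/(2\kappa)}$.

(b) For all $T$ and $\tau$,
\begin{equation}\label{lower}
e(T,\tau)\ge\max\left\{\frac{G_\rho^2}{2\mu\tau T+2\pi^2G_\rho^2/(\mu r_0^2)},\ \frac{\mu r_0^2}{\pi e}\,e^{-\alpha^*(T+b/d)}\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{IEEEproof}

With $\alpha=\alpha_0/2$ and equal weights, the first term of \eqref{upper} is $6G^2/(\mu K\tau T)$. Compared with \eqref{old}, the heterogeneity and channel contributions of order $1/T$ are gone, and the factor $\tau$ has become $1/(K\tau)$.

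\begin{corollary}\label{cor}
In each case of Lemma \ref{lem:exact},
\begin{equation}
\lim_{T\to\infty}-\frac1T\ln\inf_\tau e(T,\tau)=\alpha^*,\qquad
\lim_{\epsilon\to0}\frac{T^*(\epsilon)}{\ln(1/\epsilon)}=\frac1{\alpha^*}.
\end{equation}
If $G=0$, both limits also hold with $\tau$ fixed to $1$.
\end{corollary}
\begin{IEEEproof}
Take $\tau$ so large that the first term of \eqref{upper} is at most the second. Let $\alpha\uparrow\alpha_0=\alpha^*$ and compare with \eqref{lower}.
\end{IEEEproof}

For example, $b=d\ge54$ and $s=30$ dB give $\alpha^*\approx6.91$ for every $K$ and $\kappa$. If each block carried only the capacity of its weakest link, $s$ in \eqref{alpha} would be replaced by $s/K$. Corollary \ref{cor} shows that this loss is entirely avoidable.

\subsection{Optimization of Learning Parameters}
For fixed $\alpha<\alpha_0$ and small $\epsilon$, \eqref{upper} gives accuracy $\epsilon$ with
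\begin{equation}
T=\left\lceil\frac1\alpha\ln\frac{2\mu r_0^2}{\epsilon}\right\rceil,\qquad
\tau=1+\left\lfloor\frac{6G_\rho^2}{(1-\alpha/\alpha_0)\mu\epsilon T}\right\rfloor.
\end{equation}
For $G>0$, \eqref{lower} shows that $\tau T\ge(1-o(1))G_\rho^2/(2\mu\epsilon)$ is necessary. Hence the smallest computation-to-communication ratio that permits $O(\ln(1/\epsilon))$ rounds has order $1/(\epsilon\ln(1/\epsilon))$. The design of \cite{cflit} uses a constant $\tau$ and $\Theta(1/\epsilon)$ rounds. Both designs evaluate $\Theta(1/\epsilon)$ gradients per device, but the number of RBs falls from $\Theta(d/\epsilon)$ to $\Theta(d\ln(1/\epsilon))$.

\section{Online Block Allocation and Training}
Asymptotic notation refers to $T\to\infty$, and its constants never depend on $\tau$, $G$, or the weights. The scheme has a small constant $\eta>0$ and a large integer constant $N$. Let $n=\lceil T^{1/4}\rceil$, let $p\in[n,2n]$ be prime, and put
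\begin{equation}\label{params}
t_1=\lceil bn/\ln p\rceil,\qquad t_2=\lceil2t_1/d\rceil,\qquad \theta=e^{-(1-\eta)\lambda nN/2}.
\end{equation}

\subsection{Codes for a Known Fading Profile}
A block is discarded unless $\eta\le|h_k|^2\le1/\eta$ for all $k$. The discard probability $\pi_0$ tends to $0$ with $\eta$. The \emph{state} $a=(a_1,\dots,a_K)$ of any other block is obtained by rounding each $|h_k|^2$ down to an integer power of $e^\eta$. Let $\cA$ be the finite set of states and $\pi(a)$ the probability of $a$, so that $\sum_a\pi(a)=1-\pi_0$.

For a distribution $Q$ on $\cA$, let $\ell_k=\E_Q\ln(sa_k)$ and $c_k=\E_Q\ln(1+sa_k)$, and define
\begin{align}
R_{\rm air}(Q)&=\max\left\{0,\ \frac{\min_k\ell_k}{\nu},\ \max_{k^*}\min\Big\{c_{k^*},\frac{\min_{k\ne k^*}\ell_k}{1+\nu}\Big\}\right\},\label{rair}\\
R_{\rm mac}(Q)&=\min_{\mathcal S\neq\emptyset}\frac1{|\mathcal S|}\E_Q\ln\Big(1+s\sum_{k\in\mathcal S}a_k\Big),
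\end{align}
where $\mathcal S$ ranges over sets of devices.

\begin{lemma}\label{lem:code}
Fix $Q$ and $0<R<R_{\rm air}(Q)$. There are a set $\cT$ that omits at most one device and a randomized code that uses $\lceil nQ(a)/R\rceil$ blocks of each state $a$, in any order, with the following properties. Each device has a data word $\mathbf u_k\in\mathbb F_p^{t_1}$, and each $k\in\cT$ also has a check word $\mathbf v_k\in\mathbb F_p^{t_2}$. Given these words and $\cH$:
\begin{enumerate}
\item each input has mean power at most $P_1$;
\item the AP recovers $\sum_k\mathbf u_k$ and $\sum_{k\in\cT}\mathbf v_k$, except with probability $e^{-\Omega(n)}$;
\item the law of the additive error in the second sum does not depend on the check words.
\end{enumerate}
If instead $0<R<R_{\rm mac}(Q)$, there is a code on the same blocks, without check words, that satisfies 1) and delivers every $\mathbf u_k$ except with probability $e^{-\Omega(n)}$.
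\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:code}.
\end{IEEEproof}

The code combines shaping by multicoding \cite{lim} with successive compute-and-forward \cite{scf}. The device outside $\cT$ sends no check word, and this is what makes the exponent exact for finite $d$.

From now on, $R(\cdot)$ denotes $R_{\rm mac}$ if the first term attains the maximum in \eqref{e0}, and $R_{\rm air}$ otherwise. Let $D(Q)=\sum_aQ(a)\ln(Q(a)/\pi(a))\ge0$. We will use the Gibbs variational formula
\begin{equation}\label{gibbs}
\min_Q\,[D(Q)+\E_Qf]=-\ln\sum_a\pi(a)e^{-f(a)}.
\end{equation}

\begin{lemma}\label{lem:var}
Every $Q$ satisfies $D(Q)+\lambda R(Q)\ge\cE_0-\lambda\eta$.
\end{lemma}
\begin{IEEEproof}
Recall that $a_k\ge e^{-\eta}|h_k|^2$. For $R_{\rm mac}$, apply \eqref{gibbs} with the minimizing set $\mathcal S$. This gives the lower bound $\cE_{|\mathcal S|}-\lambda\eta$.

For $R_{\rm air}$, label the devices so that $\ell_1\le\ell_2\le\cdots$. If $R(Q)\ge c_1$, then \eqref{gibbs} with $f=\lambda\ln(1+sa_1)$ gives $\cE_1-\lambda\eta$. Otherwise, \eqref{rair} forces $\ell_1\le\nu R(Q)$ and $\ell_2\le(1+\nu)R(Q)$. Since $R(Q)\ge0$, every pair allowed in \eqref{eair} then satisfies $\lambda R(Q)\ge\beta_1\ell_1+\beta_2\ell_2$. Apply \eqref{gibbs} with $f=\beta_1\ln(sa_1)+\beta_2\ln(sa_2)$. The two channels are independent and $\beta_1+\beta_2\le\lambda$, so we obtain $\varphi(\beta_1)+\varphi(\beta_2)-\lambda\eta$.
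\end{IEEEproof}

\subsection{Online Block Allocation}
The profile $Q$ is not known in advance, so we keep codes for many profiles open at once. Since $R$ is continuous and the simplex is compact, there is a finite family $\{Q_j\}$ such that every $Q$ has an index $j$ with
\begin{equation}\label{cover}
Q\ge(1-\eta)Q_j\ \text{ pointwise},\qquad R(Q_j)\ge R(Q)-\eta.
\end{equation}
Put $R_j=R(Q_j)-\eta$. The $J$ indices with $R_j>0$ are called \emph{templates}. Let $\cA_j$ be the support of $Q_j$. A \emph{piece} of template $j$ is one use, with fresh randomness, of the code of Lemma \ref{lem:code} for $(Q_j,R_j)$. It needs $n_{j,a}=\lceil nQ_j(a)/R_j\rceil$ blocks of each state $a\in\cA_j$.

An \emph{epoch} delivers the sum of $K$ messages in $\mathbb F_p^{t_1N}$. Each device reads its message as a polynomial of degree less than $N$ over $\mathbb F_{p^{t_1}}$. Its data word in a piece is the value of this polynomial at a point reserved for that piece. Any $N$ correctly decoded pieces therefore determine the sum. The epoch runs as follows.
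\begin{enumerate}
\item \emph{Computation:} The devices spend five silent rounds computing their messages and wait for the next block. All counters $f_{j,a}$, $a\in\cA_j$, are set to zero.
\item \emph{Allocation:} Let $\omega_{j,a}=e^{-f_{j,a}}/\sum_{a'\in\cA_j}e^{-f_{j,a'}}$. A block of state $a$ goes to a template that attains
\begin{equation}
\gamma(a)\triangleq\max_{j:\,a\in\cA_j}\frac{\omega_{j,a}R_j}{Q_j(a)}.
\end{equation}
It serves the earliest piece of that template that still needs state $a$, and $f_{j,a}$ grows by $1/n_{j,a}$. If the block is discarded or no template uses its state, it is left idle and $\gamma=0$.
\item \emph{Termination:} The epoch ends when $N$ pieces are complete. Unfinished pieces are dropped.
\end{enumerate}
The schedule depends only on $\cH$. Grouping blocks by state follows ergodic interference alignment \cite{eia}, and exponential weights are familiar from queue scheduling \cite{stolyar}.

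\begin{lemma}\label{lem:alloc}
For every $\cE<\cE_0$, the constants $\eta$ and $N$ can be chosen so that the number $I$ of epochs completed in $T_1\le T$ rounds satisfies
\[
\E[\theta^{2I}]\le\exp\big(-\cE dT_1/b+o(T)\big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:alloc}.
\end{IEEEproof}

\subsection{Training Procedure}\label{sec:train}
Let $\chi=\mu\theta/(16\sqrt d)$ and $q=\lceil6LK\sqrt d/\chi\rceil+1$. The AP gathers information through \emph{queries} $(\w,r)$, which use medians of means \cite{ny} and modulo quantization \cite{davies}.

To answer a query, device $k$ forms five averages of $\tau$ gradients at $\w$ and takes their coordinatewise median $\g_k$. With $\delta=\chi r/(K\sqrt d)$, it computes $\lfloor\rho_k\g_k/\delta\rfloor\bmod q$ and writes each coordinate in base $\lfloor p/K\rfloor$. These digits are its message. Since $q=O(1/\theta)$, \eqref{params} shows that there are at most $t_1N$ digits for large $T$. Digit sums do not wrap around in $\mathbb F_p$, so the sum of the messages determines $\sum_k\lfloor\rho_k\g_k/\delta\rfloor\bmod q$. The answer $\hat\g$ is $\delta$ times the representative with the smallest entries in magnitude.

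\emph{Stage 1 (search).} This stage lasts $T_1$ rounds and makes one query per epoch. Let $I_0=\lceil\sqrt T\rceil$ and $I_1=I_0+d$, and let $\Pi$ be the projection onto $\mathbb B(\w_0,r_0)$. Starting from $(\w_0,r_0)$, step $i$ is as follows.
\begin{itemize}
\item For $i<I_0$, query $(\w_i,r_i)$ and let $\mathbf d$ be the projection of $\hat\g/L$ onto $\mathbb B(\mathbf0,r_i)$. Set $\w_{i+1}=\Pi(\w_i-\mathbf d)$ and $r_{i+1}=(1-\frac1{2\kappa})r_i$.
\item For $I_0\le i<I_1$, let $\bar r=r_{I_0}/\theta^2$ and let $\mathbf e$ be the next coordinate vector. Query $(\w_i+\bar r\mathbf e,\bar r)$ and store $\hat\g/\bar r$ as the corresponding column of $\hat{\mathbf H}$. Leave $(\w_i,r_i)$ unchanged.
\item For $i\ge I_1$, query $(\w_i,r_i)$ and let $\mathbf d$ minimize $\|\hat{\mathbf H}\mathbf d-\hat\g\|$ over $\mathbb B(\mathbf0,r_i)$. Set $\w_{i+1}=\Pi(\w_i-\mathbf d)$ and $r_{i+1}=\theta r_i$.
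\end{itemize}
The last rule is a Newton step with a frozen Hessian, as in \cite{islamov}. The radii are deterministic and nonincreasing, and $r_i\le r_0\theta^{i-I_1}$ for all $i\ge0$.

Every completed piece is also \emph{tested}. Suppose first that $R=R_{\rm air}$. Let $\mathbf U_k$ be the concatenation of the messages of device $k$ in all earlier epochs, and let $\hat{\mathbf U}$ be that of the decoded sums. Each piece has a fresh uniform matrix $\mathbf C$ over $\mathbb F_p$ with $t_2$ rows, and its check words are $\mathbf v_k=\mathbf{CU}_k$. The test passes if
\begin{equation}\label{test}
\Big(\text{decoded value of }\sum_{k\in\cT}\mathbf v_k\Big)+\sum_{k\notin\cT}\mathbf{CU}_k=\mathbf C\hat{\mathbf U}.
\end{equation}
The device outside $\cT$ evaluates \eqref{test} from downlink information. If there is no such device, the AP does. When $R=R_{\rm mac}$, each device instead compares its data word with the AP's decoded copy. Nobody acts on a failed test during Stage 1.

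\emph{Stage 2 (repair).} This stage lasts $\lceil T^{7/8}\rceil$ blocks and uses rare high-power retransmissions, as in feedback coding \cite{gn}. By Lemma \ref{lem:code} and a union bound, there is a constant $c>0$ such that, given $\cH$ and for large $T$, all completed pieces are decoded correctly except with probability $e^{-8cn}$.

Call a block \emph{usable} if $\min_k|h_k|\ge e^{-cn}$. To send an integer $m\in[0,e^{cn}]$, a device transmits $\sigma e^{cn}m/h_k$ alone on one RB of a usable block, and the AP rounds. Each device first sends the flag $1$ if it saw a test fail and $0$ otherwise. If the AP reads a nonzero flag or saw a failure itself, the search is rerun from the start for $I_2=I_1+\lceil\alpha^*T/\ln(1/\theta)\rceil$ queries. In the rerun, every message is sent separately as $O(1)$ such integers.

Let $\tilde\w$ be the last iterate of the rerun if there is one, and of Stage 1 otherwise. Let $I_{\rm c}$ be the number of initial queries of that run whose message sums were all delivered correctly. Let $\xi$ be the largest sampling error $\|\sum_k\rho_k\g_k-\nabla F(\w)\|$ over the queries of both stages.

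\begin{lemma}\label{lem:search}
For large $T$, every outcome satisfies $\|\tilde\w-\w^*\|\le5\kappa\max\{r_{I_{\rm c}},\xi/\chi\}$. Without Assumption 4, this holds with $I_{\rm c}$ replaced by $\min\{I_{\rm c},I_0\}$. Moreover, $\E[\xi^4]\le21TG^4/\tau^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:search}.
\end{IEEEproof}

\emph{Stage 3 (averaging).} If $G=0$, the output is $\tilde\w$. Otherwise, let $\Lambda=e^{T^{1/3}}$ and $\varrho=\Lambda G/(\mu\sqrt\tau)$. In the remaining rounds, the AP runs projected stochastic gradient descent from $\tilde\w$ on $\mathcal X=\mathbb B(\w_0,r_0)\cap\mathbb B(\tilde\w,\varrho)$.

In each step, every device averages the gradients of $\lceil\sqrt T\rceil$ rounds. It applies modulo quantization as above, scaled so that any weighted sum of norm at most $L\varrho\Lambda^3$ is recovered within $L\varrho\Lambda^{-3}$. The modulus is $O(\Lambda^6)$, so a message has $O(T^{1/3})$ bits. The devices send these in turn, using one antipodal symbol per block. This yields a binary symmetric channel of positive capacity, so $O(T^{1/3})$ rounds suffice for a total error probability of $\Lambda^{-6}$ \cite{gallager}.

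The first $\lceil T^{2/5}\rceil$ steps have step size $1/(2L)$. The later ones, renumbered $i=1,\dots,J'$, have step size $1/(L+\mu i/2)$. The output $\hat\w_T$ is the average of these later iterates with weights proportional to $2\kappa+i-1$, as in \cite{lsb}.

\section{Conclusions}
We replaced the $1/T$ convergence bound of \cite{cflit} by an order-optimal sampling term plus an exponentially small term. In the cases of Lemma \ref{lem:exact}, the optimal exponent equals twice the effective capacity of one link. This fixes the minimum number of RBs for FL, including its leading constant.

The result has limits. The horizon $T_0$ is very large, because the number of states is exponential in $K$. Stage 2 relies on \eqref{power} being a constraint in expectation, and we claim nothing under a hard amplitude limit. Outside the cases of Lemma \ref{lem:exact}, we only place the exponent between $\alpha_0$ and $\alpha^*$. Its exact value there, and its value without Assumption 4, are not settled by this paper.

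\appendices
\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
1) It suffices to show that $\cE_j\ge\cE_1$ for $2\le j\le\lambda$. Put $u=\lambda/j\ge1$. The Laplace transform of the gamma law gives $e^{-\cE_j}=\E e^{-sY_jY'_u}$ and $e^{-\cE_1}=\E e^{-sY_1Y'_\lambda}$, where primes denote independent variables. Let $B_{x,y}$ be an independent beta variable. In distribution, $Y'_u=Y'_\lambda B_{u,u(j-1)}$ and $Y_1=Y_jB_{1,j-1}$. Hence
\[
e^{-\cE_j}=\E f(B_{u,u(j-1)}),\qquad e^{-\cE_1}=\E f(B_{1,j-1}),\qquad f(x)\triangleq\E e^{-sxY_jY'_\lambda}.
\]
Both beta variables have mean $1/j$. The ratio of their densities is proportional to $(x(1-x)^{j-1})^{u-1}$, which is unimodal. So the first density minus the second is nonnegative on an interval and nonpositive outside it. Since $f$ is convex, $f$ minus its chord over that interval has the opposite signs. The chord has the same mean under both laws, so $e^{-\cE_j}\le e^{-\cE_1}$.

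2) Since $\lambda>\nu$, the constraint in \eqref{eair} admits a pair with $\beta_1+\beta_2>1$. Then $\cE_{\rm air}\ge(\beta_1+\beta_2)\ln s-O(1)$ as $s\to\infty$, while $\cE_1\le-\ln\E e^{-\lambda sY_1}=\ln(1+\lambda s)$. Thus $\cE_{\rm air}\ge\cE_1$ for large $s$, and neither side involves $K$.

3) The pair $(3/4,3/5)$ is allowed, because $1.95+2.7/d\le2$. As $\Gamma(1/4)<3.63$ and $\Gamma(2/5)<2.22$, it gives $\cE_{\rm air}\ge1.35\ln s-2.09$. Integration by parts gives $e^{-\cE_1}=s^{-1}(1-\E[(1+sY_1)^{-1}])$. For $s\ge500$, we have $\E[(1+sY_1)^{-1}]\le(1+\ln(1+s))/s<0.015$, so $\cE_1\le\ln s+0.02$. Finally, $0.35\ln500>2.17>2.11$.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}
Device $k$ multiplies its input by $\sqrt{a_k}/h_k$, which has modulus at most one. The piece then consists of $m_a=b\lceil nQ(a)/R\rceil$ Gaussian channel uses with known gains $\sqrt{a_k}$, for each $a$. Their total is $m=(1+o(1))bn/R$, so
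\[
t_1\ln p=(R+o(1))m,\qquad (t_1+t_2)\ln p=(\nu R+o(1))m.
\]
On these channels, independent Gaussian random codebooks of power $P_1$ have exponentially small error probability whenever $|\mathcal S|R<\E_Q\ln(1+s\sum_{k\in\mathcal S}a_k)$ for all nonempty $\mathcal S$. This is the classical random coding bound \cite{gallager,gallagermac}, and it proves the claim for $R_{\rm mac}$.

\emph{Layers.} Let $R<R_{\rm air}(Q)$. If $\nu R<\min_k\ell_k$, let $\cT$ contain all devices and put $\psi=0$, with $k^*$ arbitrary. Otherwise, some $k^*$ has $R<c_{k^*}$ and $(1+\nu)R<\min_{k\ne k^*}\ell_k$. Let $\cT$ omit $k^*$, and choose $\psi\in(0,1]$ by continuity so that
\[
R<\E_Q\ln(1+\psi sa_{k^*})<\min_{k\in\cT}\ell_k-\nu R.
\]
The omitted device sends its data word with an i.i.d. $\mathcal{CN}(0,\psi P_1)$ codebook.

The AP divides each output by $\sigma\sqrt{1+\psi sa_{k^*}}$. The devices in $\cT$ then face a noise vector $\mathbf n\sim\mathcal{CN}(\mathbf0,\mathbf I_m)$, and their allowed received powers are $S_{k,a}=sa_k/(1+\psi sa_{k^*})$. In both cases, $\E_Q\ln S_{k,a}>\nu R$ for all $k\in\cT$.

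\emph{Counting.} Fix a small $\Delta>0$. Let $\mathcal B_k$ be the set of Gaussian-integer vectors $\z$ of length $m$ whose part in each state $a$ satisfies $\Delta^2\|\z^{(a)}\|^2\le m_aS_{k,a}$. A ball of radius $x$ in $\mathbb C^j$ has volume $(\pi x^2)^j/j!$, and a cube of side $\Delta$ has half-diagonal at most $\Delta\sqrt j$. Comparing volumes gives $|\mathcal B_k|\ge e^{m(X-o(1))}$. It also shows that any ball of radius $(1+\Delta)\sqrt m$ contains at most $e^{mY}$ points $\Delta\z$. Here
\[
X=\min_{k\in\cT}\E_Q\ln\frac{\pi e(\sqrt{S_{k,a}}-\Delta)^2}{\Delta^2},\qquad Y=\ln\frac{\pi e(1+2\Delta)^2}{\Delta^2}.
\]
Choose $\Delta$ and $\zeta>0$ so small that $X-Y>\nu R+3\zeta$. Put $t_3=\lceil m(Y+\zeta)/\ln p\rceil$ and $t=t_1+t_2+t_3$. For large $n$, we have $p^t\le e^{-\zeta m}|\mathcal B_k|$.

\emph{Encoding.} Draw a uniform matrix $\mathbf A\in\mathbb F_p^{t\times2m}$ and uniform dithers $\mathbf c_k\in\mathbb F_p^t$, all public. View $\z$ as a vector in $\mathbb Z^{2m}$. Device $k\in\cT$ chooses $\z_k$ uniformly among the solutions in $\mathcal B_k$ of
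\[
\mathbf A\z_k=\mathbf t_k\triangleq(\mathbf u_k,\mathbf v_k,\mathbf0)+\mathbf c_k,
\]
and takes $\z_k=\mathbf0$ if there is none. It transmits so that $\Delta\z_k$ is received after normalization.

Entries of points in $\mathcal B_k$ are $O(\sqrt n)$, so distinct points stay distinct modulo $p$. The events $\{\mathbf A\z=\mathbf t_k\}$ are therefore pairwise independent, each with probability $p^{-t}$. By Chebyshev's inequality, there is no solution with probability at most $e^{-\zeta m}$. The law of $\z_k$ is invariant under permutations of the positions within a state. Each position thus has mean received power at most $S_{k,a}$, which proves 1).

\emph{Decoding.} The AP observes $\mathbf y=\Delta\sum_{\cT}\z_k+\mathbf n$. It seeks an integer vector $\hat\z$ with $\|\mathbf y-\Delta\hat\z\|\le(1+\Delta)\sqrt m$ such that $\mathbf A\hat\z$ and $\sum_\cT\mathbf t_k$ agree in their last $t_3$ entries. These entries of $\mathbf t_k$ are public. If there is no unique such vector, it takes $\hat\z=\mathbf0$. It reads the two sums over $\cT$ from $\mathbf A\hat\z-\sum_\cT\mathbf c_k$.

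Except with probability $e^{-\Omega(n)}$, all encoders succeed and $\|\mathbf n\|\le(1+\Delta)\sqrt m$, so $\sum_\cT\z_k$ qualifies. Any other candidate differs from it by some $\z'\ne\mathbf0$ with $\|\mathbf n-\Delta\z'\|\le(1+\Delta)\sqrt m$. The set of such $\z'$ is independent of $\mathbf A$ and has at most $e^{mY}$ elements. Their entries are $O(\sqrt n)$, so they are nonzero modulo $p$. Hence a second candidate exists with probability at most $e^{mY}p^{-t_3}\le e^{-\zeta m}$.

If a device was omitted, the AP subtracts $\Delta\hat\z$ and decodes that device. Its rate is below $\E_Q\ln(1+\psi sa_{k^*})$, so the random coding bound applies again. This proves 2).

Finally, the error in the check sum is a subvector of $\mathbf A\hat\z-\sum_\cT\mathbf t_k$. It is a function of $\mathbf A$, $\mathbf n$, the $\mathbf t_k$, and the encoders' random choices. The dithers make the joint law of these variables the same for all check words, which proves 3).

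\section{Proof of Lemma \ref{lem:alloc}}\label{app:alloc}
Within an epoch, consider the potential
\[
\Psi=-\sum_j\ln\Big(\frac1{|\cA_j|}\sum_{a\in\cA_j}e^{-f_{j,a}}\Big).
\]
It starts at $0$. Template $j$ has $\lfloor\min_af_{j,a}\rfloor$ complete pieces, and at most $N$ pieces are complete in total. So $\Psi\le N+J(1+\ln|\cA|)$, and we choose $N$ so large that this is at most $N/(1-\eta)$.

Giving a block of state $a$ to the selected template $j$ raises $\Psi$ by
\[
-\ln\big(1-\omega_{j,a}(1-e^{-1/n_{j,a}})\big)\ge\frac{\omega_{j,a}}{n_{j,a}+1}\ge\frac{(1-\eta)\gamma(a)}{n}
\]
for large $n$. The values of $\gamma$ in one epoch, finished or not, thus sum to at most $nN/(1-\eta)^2$. By \eqref{params},
\begin{equation}\label{gain}
\theta^{2(I+1)}\le\exp\Big(-(1-\eta)^3\lambda\sum\gamma\Big),
\end{equation}
where the sum runs over all blocks handled by the allocation step.

Whatever the counters are, each template satisfies $\E_{Q_j}\gamma\ge\sum_a\omega_{j,a}R_j=R_j$. For an index with $R_j\le0$, the bound $\E_{Q_j}\gamma\ge R_j$ is trivial. By \eqref{cover}, every $Q$ therefore has $\E_Q\gamma\ge(1-\eta)(R(Q)-2\eta)$. The next block is independent of the counters. So \eqref{gibbs}, Lemma \ref{lem:var}, and $D\ge0$ give
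\[
\E\big[e^{-(1-\eta)^3\lambda\gamma}\mid\text{earlier blocks}\big]\le\pi_0+\exp\big(-(1-\eta)^4(\cE_0-\lambda\eta)+2\lambda\eta\big).
\]
The right side tends to $e^{-\cE_0}$ as $\eta\to0$, so it is at most $e^{-\cE}$ for small $\eta$.

Each finished epoch lasts at least $n/\max_jR_j$ blocks, and each computation step takes $O(1)$ blocks. Hence the allocation step always handles at least $dT_1/b-O(T/n)$ blocks. Apply the last bound successively to that many blocks in \eqref{gain}, and use $\gamma\ge0$ for the rest. Since $\theta^{-2}=e^{o(T)}$, the lemma follows.

\section{Proof of Lemma \ref{lem:search}}\label{app:search}
Consider a correctly delivered query with $\|\w-\w^*\|\le2r$ and $\xi\le\chi r$. Rounding contributes at most $K\delta\sqrt d=\chi r$. So $\delta\sum_k\lfloor\rho_k\g_k/\delta\rfloor$ lies within $2\chi r$ of $\nabla F(\w)$, and its norm is at most $3Lr<q\delta/2$. Reduction modulo $q$ loses nothing, and
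\begin{equation}\label{acc}
\|\hat\g-\nabla F(\w)\|\le2\chi r.
\end{equation}
Let $i^*$ be the least $i$ such that $i=I_{\rm c}$ or $\chi r_i<\xi$. We show by induction that $\|\w_i-\w^*\|\le r_i$ for $i\le i^*$. The induction hypothesis makes \eqref{acc} available for each query before $i^*$, and $\Pi$ never increases the distance to $\w^*$.

For $i<I_0$, the vector $\nabla F(\w_i)/L$ lies in $\mathbb B(\mathbf0,r_i)$, so $\mathbf d$ is within $2\chi r_i/L$ of it. An exact gradient step contracts the distance to $\w^*$ by $1-1/\kappa$. Since $2\chi/L\le1/(2\kappa)$, the claim follows.

Next, Assumptions 1, 2, and 4 imply $\mu\|\mathbf x\|\le\|\mathbf{Hx}\|\le L\|\mathbf x\|$. Each column of $\hat{\mathbf H}-\mathbf H$ has norm at most $2\chi+L\theta^2+4M\bar r$. We have $\theta=e^{-\Theta(T^{1/4})}$ and $\bar r=e^{-\Omega(\sqrt T)}$. So for large $T$, this norm is at most $3\chi$, and also $M\bar r\le\chi$ and $\bar r\le r_0$. It follows that $\|\hat{\mathbf H}-\mathbf H\|\le3\chi\sqrt d\le\mu/4$.

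For $i\ge I_1$, the vector $\mathbf x=\w_i-\w^*$ is feasible in the definition of $\mathbf d$, and
\[
\|\hat{\mathbf H}\mathbf x-\hat\g\|\le3\chi\sqrt d\,r_i+Mr_i^2+2\chi r_i\le6\chi\sqrt d\,r_i.
\]
Thus $\frac34\mu\|\mathbf d-\mathbf x\|\le\|\hat{\mathbf H}(\mathbf d-\mathbf x)\|\le12\chi\sqrt d\,r_i$, which gives $\|\mathbf d-\mathbf x\|\le\theta r_i$. This completes the induction.

Whatever the later answers are, step $i$ moves the iterate by at most $r_i$, and the $d$ Hessian steps do not move it. The total movement after $i^*$ is thus at most $(2\kappa+2)r_{i^*}$. Hence $\|\tilde\w-\w^*\|\le5\kappa r_{i^*}$, which is the first claim. Without Assumption 4, stop the induction at $I_0$.

For the moment bound, note that all query points lie in $\mathbb B(\w_0,2r_0)$. Suppose that one coordinate of an average of $\tau$ gradients has variance $\varsigma^2$. The median of five deviates from the mean by more than $x$ only if three averages do, which has probability at most $10(\varsigma/x)^6$. The fourth moment of its error is then at most $\varsigma^4+\int_\varsigma^\infty40\varsigma^6x^{-3}dx=21\varsigma^4$. Minkowski's inequality, over coordinates and then over devices, bounds the fourth moment of each sampling error by $21G^4/\tau^2$. There are at most $T$ queries.

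\section{Proof of Theorem \ref{main}(a)}\label{app:upper}
Choose $\alpha'\in(\alpha,\alpha_0)$ such that $2/(1-\alpha/\alpha')<3/(1-\alpha/\alpha_0)$. Put $T_1=\lceil\alpha T/\alpha'\rceil$, and apply Lemma \ref{lem:alloc} with $\alpha'<d\cE/b<\alpha_0$.

\emph{Power.} Stage 1 meets \eqref{power} by Lemma \ref{lem:code}, since its schedule depends only on $\cH$. Stage 3 uses symbols of power $P_1$. In Stage 2, a symbol has power at most $\sigma^2e^{6cn}$ and is misread with probability at most $\exp(-e^{2cn}/4)$. A nonzero symbol is sent only if a test failed or a flag was misread, and a test fails only after a decoding error. The mean power given $\cH$ is therefore at most $2\sigma^2e^{-2cn}\le P_1$ for large $T$.

\emph{Detected errors.} Say that Stage 2 malfunctions if a symbol is misread or fewer than half of its blocks are usable. A block is unusable with probability at most $Ke^{-2cn}$. A malfunction thus has probability at most
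\[
O(T)\exp(-e^{2cn}/4)+(4Ke^{-2cn})^{T^{7/8}/2}=e^{-\Omega(T^{9/8})}.
\]
The rerun needs $O(I_2)=O(T^{3/4})$ usable blocks. So if a test fails and there is no malfunction, then $I_{\rm c}=I_2$ and $r_{I_{\rm c}}\le r_0e^{-\alpha^*T}$.

\emph{Undetected errors.} For $R=R_{\rm mac}$, there are none. For $R=R_{\rm air}$, condition on $\cH$, which fixes $I$. Suppose that the first wrong sum occurs in epoch $i\in\{0,\dots,I-1\}$. In every later epoch, $\sum_k\mathbf U_k-\hat{\mathbf U}\ne\mathbf0$. The two sides of \eqref{test} differ by $\mathbf C(\sum_k\mathbf U_k-\hat{\mathbf U})$ plus the decoding error of the check sum. The first term is uniform, and the second is independent of it by property 3) of Lemma \ref{lem:code}.

Given the earlier epochs and the current messages, the $N$ tests of such an epoch are independent. They all pass with probability $p^{-t_2N}\le e^{-\lambda nN}\le\theta^2$. The error in epoch $i$ therefore escapes all tests with probability at most $\theta^{2(I-1-i)}$.

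Now include the error-free case as $i=I$. The event that no test fails and Stage 2 does not malfunction contributes at most
\[
\sum_{i=0}^Ir_0^2\,\theta^{2(i-I_1)}\theta^{2(I-1-i)}=(I+1)\,r_0^2\,\theta^{2(I-1-I_1)}\le r_0^2\,e^{o(T)}\theta^{2I}
\]
to $\E[r_{I_{\rm c}}^2\mid\cH]$. Combining the three cases with Lemma \ref{lem:alloc} gives
\begin{equation}\label{radius}
\E[r_{I_{\rm c}}^2]=o(r_0^2e^{-\alpha T}).
\end{equation}
If $G=0$, then $\xi=0$, and \eqref{upper} follows from Lemma \ref{lem:search} and smoothness. Assume from now on that $G>0$, and note that $G_\rho^2\ge G^2/K$.

\emph{Stage 3 when $\w^*\notin\mathcal X$.} Here $\|\tilde\w-\w^*\|>\varrho$, so the final gap is at most $2L\|\tilde\w-\w^*\|^2$. By Lemma \ref{lem:search}, this event contributes at most
\begin{equation}\label{outside}
2L\Big(25\kappa^2\,\E[r_{I_{\rm c}}^2]+\frac{(5\kappa/\chi)^4\,\E[\xi^4]}{\varrho^2}\Big)=o(r_0^2e^{-\alpha T})+o\Big(\frac{G_\rho^2}{\tau T}\Big)
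\end{equation}
to the expected gap. We used \eqref{radius} and $\chi^{-4}\Lambda^{-2}=e^{-\Omega(T^{1/3})}$.

\emph{Stage 3 when $\w^*\in\mathcal X$.} Condition on Stages 1 and 2. Write the gradient received at $\w$ as $\nabla F(\w)+\mathbf n+\mathbf e$. The sampling error $\mathbf n$ has mean zero and variance at most $V=G_\rho^2/(\tau\lceil\sqrt T\rceil)$, and $\mathbf e$ is the communication error.

The received vector always has norm $O(\varrho\Lambda^3)$, and $\E\|\nabla F(\w)+\mathbf n\|^2=O(\varrho^2)$. Rounding, decoding errors, and overflow therefore each contribute $O(\varrho\Lambda^{-3})$ to $\E\|\mathbf e\|$, the last by Chebyshev's inequality. Since $\mathcal X$ has diameter at most $2\varrho$, the next iterate $\w^+$ satisfies
\[
\E|\langle\mathbf e,\w^+-\w^*\rangle|\le\varepsilon_T,\qquad\text{where }\varepsilon_T=O(G^2/(\tau\Lambda)).
\]

Consider a step of size $1/(L+u)$ with $u>0$. Smoothness, strong convexity, and the optimality of the projection give
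\begin{align*}
F(\w^+)-F^*&\le\langle\nabla F(\w),\w^+-\w^*\rangle+\tfrac L2\|\w^+-\w\|^2-\tfrac\mu2\|\w-\w^*\|^2,\\
\langle\nabla F(\w)+\mathbf n+\mathbf e,\w^+-\w^*\rangle&\le\tfrac{L+u}2\big(\|\w-\w^*\|^2-\|\w^+-\w^*\|^2-\|\w^+-\w\|^2\big).
\end{align*}
Also, $-\langle\mathbf n,\w^+-\w\rangle\le\|\mathbf n\|^2/(2u)+\frac u2\|\w^+-\w\|^2$ and $\E\langle\mathbf n,\w-\w^*\rangle=0$. Hence
\begin{equation}\label{step}
\E[F(\w^+)-F^*]\le\frac{L+u-\mu}2\E\|\w-\w^*\|^2-\frac{L+u}2\E\|\w^+-\w^*\|^2+\frac V{2u}+\varepsilon_T.
\end{equation}

With $u=L$, \eqref{step} contracts the mean squared distance by $1-1/(2\kappa)$, up to an additive $O(V)$. After $\lceil T^{2/5}\rceil$ steps, this distance is at most $e^{-T^{2/5}/(2\kappa)}\varrho^2+O(V)=O(V)$.

With $u=\mu i/2$, multiply \eqref{step} by $2\kappa+i-1$ and sum over $i\le J'$. The distance terms telescope, and the weights sum to at least $J'^2/2$. By convexity,
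\[
\E[F(\hat\w_T)-F^*]\le\frac{2V}{\mu J'}+O\Big(\frac{V\ln J'}{J'^2}\Big)+\varepsilon_T=\frac{2+o(1)}{1-\alpha/\alpha'}\cdot\frac{G_\rho^2}{\mu\tau T},
\]
because $J'\lceil\sqrt T\rceil=(1-\alpha/\alpha'-o(1))T$. Adding \eqref{outside} proves \eqref{upper} for large $T$.

Assumption 4 entered only through Lemma \ref{lem:search}. Without it, replace $r_{I_{\rm c}}^2$ by $r_{I_{\rm c}}^2+r_{I_0}^2$ wherever that lemma is used. Since $r_{I_0}^2\le r_0^2e^{-\sqrt T/\kappa}$, the second claim follows.

\section{Proof of Theorem \ref{main}(b)}\label{app:lower}
Take $\w_0=\mathbf0$ and $F_k(\w)=\frac\mu2\|\w-\mathbf m_k\|^2$. Then Assumptions 1, 2, and 4 hold, $\w^*=\sum_k\rho_k\mathbf m_k$, and the gap equals $\frac\mu2\|\hat\w_T-\w^*\|^2$. It suffices to bound the average gap under two priors.

\emph{Channel term.} Let the gradients be exact. Let $\mathbf m_k=\mathbf0$ for $k\ge2$, and let $\w^*=\rho_1\mathbf m_1$ be uniform on $[-r_0/\sqrt d,r_0/\sqrt d]^d$. Fix $\cH$, and let $W$ collect the random seeds of all nodes. The inputs of devices $k\ge2$ are functions of $W$ and the past outputs. By \eqref{power} and the Gaussian maximum-entropy bound, the mutual information on RB $l$ satisfies
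\[
\mathsf I(\w^*;y_l\mid y_1,\dots,y_{l-1},W)\le\ln(1+s|h_{1,l}|^2).
\]
The differential entropy of $\w^*-\hat\w_T$ is thus at least $d\ln(2r_0/\sqrt d)-\sum_{l\le dT}\ln(1+s|h_{1,l}|^2)$. A second use of the maximum-entropy bound gives
\[
\E\big[\|\hat\w_T-\w^*\|^2\mid\cH\big]\ge\frac{2r_0^2}{\pi e}\prod_{l\le dT}(1+s|h_{1,l}|^2)^{-2/d}.
\]
These RBs lie in $\lceil dT/b\rceil$ independent blocks. The product therefore has mean at least $e^{-\cE_1\lceil dT/b\rceil}\ge e^{-\alpha^*(T+b/d)}$, which gives the second term of \eqref{lower}.

\emph{Sampling term.} Let $G>0$ and $\mathbf m_k=x\rho_k\mathbf e_1/\sum_j\rho_j^2$, so that $\w^*=x\mathbf e_1$. Add independent $\mathcal N(0,G^2)$ noise to the first coordinate of each gradient. Wherever it is evaluated, a gradient of $F_k$ is then equivalent to a noisy observation of $\mu\mathbf m_k$. Reveal all $\tau T$ observations of every device to the AP. Their Fisher information about $x$ is $\mu^2\tau T/G_\rho^2$.

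Give $x$ the density $r_0^{-1}\cos^2(\pi x/(2r_0))$ on $[-r_0,r_0]$, whose Fisher information is $\pi^2/r_0^2$. By the van Trees inequality \cite{gl}, the mean squared error is at least the reciprocal of the sum of these two informations. Multiplying by $\mu/2$ gives the first term of \eqref{lower}.

\end{document}
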